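# Grammar-Constrained PCFG Decoding Using Signed Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor decomposition speeds up the sums in PCFG parsing, but the maximization that selects a grammatical tree is still run over the full rule table. We show that it too can be run on the decomposition, even when the factors have negative entries. With $r$ terms, $m$ nonterminals and $N$ words, a $(1-\epsilon)$-optimal tree can be found in time $\tilde O(rN^3/\epsilon+rmN^2)$, and an optimal one in time $\tilde O(r^4N^3+r^2mN^2)$. We also construct grammars of rank $O(\log^4 m)$ for which nonnegative decompositions need $\Omega(m^2)$ terms, and for which max-plus dynamic programming is essentially no faster than it is for arbitrary grammars.

## 1 Introduction

The size of the grammar is often the main cost in parsing with probabilistic context-free grammars (PCFGs). For $m$ nonterminals and $N$ words, the standard algorithm takes time $O(m^2N^3+m^3N^2)$ (see Eisner and Blatz, 2007). Cohen, Satta and Collins (2013) replace the rule tensor by a sum of $r$ rank-one terms, and compute constituent marginals in time $O(rN^3+rmN^2)$.

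Their parser then applies Goodman's (1996) decoder, modified so that the output tree obeys the grammar. They observe that the modified decoder is again linear in the number of rules, although it was not their empirical bottleneck. The asymptotic gain therefore covers only the first phase of the parser. Later work on low-rank parsing also accelerates the sums (Chiu et al., 2021; Yang et al., 2021, 2022).

Can the constrained maximization be run on the decomposition as well? If the decomposition is exact and nonnegative, each term describes a block of rules, and one can maximize block by block. But Cohen et al. allow negative entries. A rule may then be absent because terms cancel, and maximization has no subtraction.

In this paper we answer the question positively, and show that conventional methods cannot do so.

- Under the hypothesis on the decomposition in the approximation theorem of Cohen et al., we find a grammatical tree with at least $1-\epsilon$ times the optimal score in time $\tilde O(rN^3/\epsilon+rmN^2)$ (Theorem 1).
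- Under a weaker hypothesis, independent of $N$, we find an optimal tree in time $\tilde O(r^4N^3+r^2mN^2)$ (Theorem 2).
- There are PCFGs of rank $O(\log^4m)$ for which nonnegative decompositions need $\Omega(m^2)$ terms, even at a small constant relative error (Theorem 3). This is optimal, since $m^2$ terms always suffice.
- On the same grammars, every max-plus circuit for decoding has size $\tilde\Omega(m^2N^3+m^3N^2)$ (Theorem 4). Theorem 2 decodes them exactly in time $\tilde O(N^3+mN^2)$.

The closest approximation algorithm we know is that of Saha (2015) for scored parsing. It uses fast matrix multiplication to improve the dependence on $N$, but is at least linear in the number of rules.

The closest separations concern $m\times m$ matrices. Rank $O(\log^2m)$ is compatible with nonnegative rank $m^{\log_2(3/2)}$ (Kaibel and Weltge, 2015). Kwan, Sauermann and Zhao (2022) obtain rank at most $K$ and nonnegative rank at least $m/K$, where $K=\exp(O(\sqrt{\log m}\log\log m))$. Theirs is the largest ratio known to us. A slice of our tensor has polylogarithmic rank and nonnegative rank $\Omega(m)$ (Section 6.1).

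## 2 Preliminaries

This section fixes notation and states the decoding problem. We write $[m]=\{1,\dots,m\}$, $\odot$ for the entrywise product, and $\|\cdot\|_F$ for the Frobenius norm. Running times count arithmetic operations, including comparisons, floors and square roots. The symbols $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $N,m,r,1/\epsilon$ and $1/\nu$, with $\nu$ defined below.

### 2.1 Grammars and Their Decompositions

A PCFG in Chomsky normal form with nonterminals $[m]$ has binary rule probabilities $T_{a,b,c}=p(a\to b\,c\mid a)$, lexical probabilities $Q_{a,x}$ and root probabilities $\pi_a$. We call $a\to b\,c$ a rule if $T_{a,b,c}>0$. Let $\nu$ be the least positive entry of $T$. The entries for each $a$ sum to at most 1, so $\|T\|_F\le\sqrt m$.

A **decomposition** with $r$ terms consists of matrices $U,V,W\in\mathbb R^{r\times m}$. It defines

$$\hat T_{a,b,c}=\sum_{l=1}^r U_{l,a}V_{l,b}W_{l,c},\qquad \Delta=\|\hat T-T\|_F .$$

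It is **nonnegative** if $U,V,W$ are. The rank of $T$ is the least $r$ that permits $\Delta=0$, and nonnegative rank is defined likewise. For all vectors $y,y'$,

$$\sum_{b,c}\hat T_{a,b,c}\,y_by'_c=[U^\top(Vy\odot Wy')]_a. \tag{1}$$

Theorem 1 of Cohen et al. (2013) assumes $\Delta\le\epsilon\nu/(2Nm)$ with $\epsilon<1/4$. This implies the hypotheses of both of our algorithms.

### 2.2 Grammar-Constrained Decoding

Fix a sentence $x_1\cdots x_N$ with $N\ge2$. The span $(i,j)$, for $0\le i<j\le N$, covers $x_{i+1}\cdots x_j$. Each **item** $(a,i,j)$ has a given score $s(a,i,j)$. The score $s(\tau)$ of a tree is the sum over its $2N-1$ items.

A tree for the sentence is **admissible** if it has positive probability under the original PCFG. We seek an admissible tree of maximum score, and denote this score by $\mathrm{OPT}$. When the scores are posterior marginals, $s(\tau)/(2N-1)$ is the expected labelled recall of $\tau$.

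The usual solution sets $\gamma(a,i-1,i)=s(a,i-1,i)$ if $Q_{a,x_i}>0$, and $-\infty$ otherwise. It then computes

$$\gamma(a,i,j)=s(a,i,j)+\max_{i<k<j}\ \max_{b,c:\,T_{a,b,c}>0}\big(\gamma(b,i,k)+\gamma(c,k,j)\big), \tag{2}$$

and $\mathrm{OPT}=\max_{a:\pi_a>0}\gamma(a,0,N)$.

## 3 Tensor Formulation of the Decoder

In this section scores are nonnegative and $\Delta\le\nu/(4Nm)$.

### 3.1 Scores as Exponents

A maximum of integer sums can be read from the degree of a product of polynomials. This device, combined with rounding, is standard for shortest paths (Yuval, 1976; Zwick, 2002). It lets us use Eq. 1. However, rounding errors accumulate over $N-1$ nodes, so a uniform rounding step gives polynomials of degree about $N/\epsilon$, and a quartic algorithm.

We instead make the step proportional to the length of the *shorter child*. Splits that need fine rounding are then few, and the numerous balanced splits use polynomials of low degree. Saha (2017) treats unbalanced splits more finely in a similar spirit.

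Fix a cap $B>0$ and an accuracy $\epsilon\in(0,1)$. For integers $h\ge0$ with $2^h\le N/2$, let

$$\delta_h=\frac{2^h\epsilon B}{2N\log_2N},\qquad K_h(i,j)=\{k: 2^h\le\min(k-i,j-k)<2^{h+1}\}.$$

Note that $|K_h(i,j)|\le2^{h+1}$. The algorithm is given in Figure 1.

---

**Inputs:** Sentence, scores $s$, parameters $U,V,W,Q,\pi,\nu$, cap $B$, accuracy $\epsilon$.

**Data structures:**

- Values $\hat\gamma(a,i,j)\in[0,B]\cup\{-\infty\}$, and levels $q_h(a,i,j)=\lfloor\hat\gamma(a,i,j)/\delta_h\rfloor$.
- Vectors $y_h^{i,j}\in\mathbb R[X]^m$ with $a$-th coordinate $X^{q_h(a,i,j)}$, where $X^{-\infty}=0$.

**Algorithm:**

(Base case) $\hat\gamma(a,i-1,i)=\min(B,\gamma(a,i-1,i))$.

Process the other spans $(i,j)$ by increasing length, as follows.

(Products) For each $h$, compute

$$\Phi_h=\sum_{k\in K_h(i,j)}Vy_h^{i,k}\odot Wy_h^{k,j}\ \in\mathbb R[X]^r.$$

Let $S_h(q)\in\mathbb R^r$ be the sum of its coefficients of degree at least $q$.

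(Search) For each $a$ and $h$, find by binary search the largest integer $q^*_{a,h}\ge0$ with $[U^\top S_h(q^*_{a,h})]_a>\nu/2$. Use $-\infty$ if there is none.

(Update) $\hat\gamma(a,i,j)=\min\big(B,\ s(a,i,j)+\max_h\delta_hq^*_{a,h}\big)$.

**Output:** $\Gamma=\max_{a:\pi_a>0}\hat\gamma(a,0,N)$.

*Figure 1: Constrained decoding with a signed decomposition.*

---

### 3.2 Quality and Running Time

**Lemma 1** *We have $[U^\top S_h(q)]_a>\nu/2$ if and only if there are $k\in K_h(i,j)$ and a rule $a\to b\,c$ with*

$$q_h(b,i,k)+q_h(c,k,j)\ge q. \tag{3}$$

**Proof:** By Eq. 1, $[U^\top S_h(q)]_a$ is the sum of $\hat T_{a,b,c}$ over all triples $(k,b,c)$ with $k\in K_h(i,j)$ that satisfy Eq. 3. The corresponding sum for $T$ is at least $\nu$ if one of the triples uses a rule, and is zero otherwise. By Cauchy–Schwarz, each $k$ contributes at most $m\Delta$ to the difference between the two sums. The total difference is at most $Nm\Delta\le\nu/4$. ■

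The test is therefore monotone in $q$, which justifies the binary search.

**Lemma 2** *If no tree is admissible, then $\Gamma=-\infty$. Otherwise $\Gamma\ge\min(\mathrm{OPT},B)-\epsilon B$, and some admissible tree has score at least $\Gamma$.*

**Proof:** For an item of length at least two with a finite value, Lemma 1 supplies a witness $(k,b,c)$ for the maximizing $h$. It satisfies

$$\hat\gamma(a,i,j)\le s(a,i,j)+\hat\gamma(b,i,k)+\hat\gamma(c,k,j).$$

If $\Gamma$ is finite, following witnesses gives an admissible tree of score at least $\Gamma$.

Conversely, let $\tau$ be a subtree of an admissible tree, rooted at $(a,i,j)$. For an internal node $v$, let $h(v)$ be the class of its split. Rounding at $v$ loses less than $2\delta_{h(v)}$. Since scores are nonnegative, capping the summands does not change a capped sum. Induction gives

$$\hat\gamma(a,i,j)\ge\min(B,s(\tau))-2\sum_{v}\delta_{h(v)}.$$

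A word lies in the shorter child of at most $\log_2N$ nodes, breaking ties arbitrarily, because the span at least doubles each time. Thus $\sum_v2^{h(v)}\le N\log_2N$, and the loss is at most $\epsilon B$. ■

**Lemma 3** *The value $\Gamma$ and the tree of Lemma 2 can be computed in time $\tilde O(rN^3/\epsilon+rmN^2)$.*

**Proof:** Let $D_h$ be the least power of two exceeding $2B/\delta_h$. All polynomials of class $h$ have degree below $D_h$, and $2^hD_h=O(N\log N/\epsilon)$.

Fix a span and a class. Once the span is complete, we form $Vy_h^{i,j}$ and $Wy_h^{i,j}$ and cache their Fourier transforms of length $D_h$. Each coordinate of $y_h^{i,j}$ has at most one term, so this costs $O(rm+rD_h\log D_h)$.

The transform of $\Phi_h$ is obtained from cached values in time $O(r2^hD_h)$. Inverting it and forming all $S_h(q)$ costs $O(rD_h\log D_h)$. Each test costs $O(r)$, so the searches cost $O(rm\log D_h)$. There are $O(N^2)$ spans and $O(\log N)$ classes, which gives the bound for $\Gamma$.

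To recover a witness for given $a,h,q$, consider each $k\in K_h(i,j)$ and form the suffix sums of the coefficients of $Wy_h^{k,j}$. The test of Lemma 1, restricted to this $k$ and a single $b$, then costs $O(r)$. When it succeeds, test each $c$ separately. This takes time $O(r2^h(m+D_h))$ for each of the $N-1$ internal nodes of the output. ■

It remains to choose the cap.

**Theorem 1** *Suppose $\Delta\le\nu/(4Nm)$. For every sentence, all nonnegative scores and every $\epsilon\in(0,1)$, a deterministic algorithm finds an admissible tree of score at least $(1-\epsilon)\mathrm{OPT}$, or reports that no tree is admissible, in time*

$$\tilde O(rN^3/\epsilon+rmN^2).$$

**Proof:** One run with any cap decides whether an admissible tree exists, so assume that one does. Say that $B$ *passes* if a run with accuracy $1/2$ returns $\Gamma\ge B/2$. By Lemma 2, every $B\le\mathrm{OPT}$ passes, and every passing $B$ is at most $2\,\mathrm{OPT}$.

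Sort the numbers $2^ls(a,i,j)$, for positive scores and integers $0\le l\le\log_2(2N)$. If $\mathrm{OPT}>0$, one of them lies in $(\mathrm{OPT}/2,\mathrm{OPT}]$, as is seen from the largest score in an optimal tree. Add $0$ as a passing entry and $\infty$ as a failing entry.

Bisection finds a passing entry $B_0$ with a failing successor in $O(\log(mN))$ runs. The successor exceeds $\mathrm{OPT}$. If $B_0=0$, then $\mathrm{OPT}=0$ and any admissible tree will do. Otherwise $\mathrm{OPT}/2<B_0\le2\,\mathrm{OPT}$, and a final run with cap $2B_0$ and accuracy $\epsilon/4$ gives the result. ■

With an exact decomposition, the algorithm of Cohen et al. supplies exact marginals within the same bound. The whole parser is then nearly linear in $r$, and attains $1-\epsilon$ times the best expected labelled recall of any admissible tree.

## 4 Exact Decoding with Decomposed Tensors

In this section scores are arbitrary reals, and we assume only $\Delta<\nu/2$. We show that a suitably chosen beam of width

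$$\kappa=r\log_2(1+64m/\nu^2)$$

loses nothing. Keeping a best-first basis of partial solutions is the rank-based method of Bodlaender et al. (2015). To allow an inexact decomposition, we combine it with the determinant argument used in online row sampling (Cohen, Musco and Pachocki, 2016).

An *unfolding* of a tensor is a matrix whose rows are indexed by some of its three indices and whose columns are indexed by the rest.

**Lemma 4** *Let $A_1,\dots,A_n$ be rows with distinct indices in an unfolding of $T$. Suppose that $y_1,\dots,y_n\in\mathbb R^r$ have the same inner products as the corresponding rows of $\hat T$. In time $O(nr^2)$ we can select at most $\kappa$ rows such that, whenever $A_l$ is positive in some column, a selected row $A_{l'}$ with $l'\le l$ is positive in that column.*

**Proof:** Start with $C=(\nu/4)^2I$ and scan the rows in order. Select row $l$ if $y_l^\top C^{-1}y_l>1$, and in that case add $y_ly_l^\top$ to $C$. The test and the update of $C^{-1}$ cost $O(r^2)$.

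Each selection more than doubles $\det C$. Since $\|\hat T\|_F^2\le4m$, the eigenvalues of $C$ never exceed $(\nu/4)^2+4m$. Hence there are at most $\kappa$ selections.

Suppose row $l$ is rejected. Put $\zeta=C^{-1}y_l$, and $\theta_{l'}=y_{l'}^\top\zeta$ for each previously selected $l'$. Then

$$y_l=\sum_{l'}\theta_{l'}y_{l'}+(\nu/4)^2\zeta,\qquad \|\theta\|_2^2+(\nu/4)^2\|\zeta\|_2^2=\zeta^\top C\zeta\le1.$$

The remainder $(\nu/4)^2\zeta$ has norm at most $\nu/4$, and the coefficient vector $(1,-\theta)$ has norm at most $\sqrt2$. Passing from $\hat T$ to $T$ gives

$$\Big\|A_l-\sum_{l'}\theta_{l'}A_{l'}\Big\|_2\le\nu/4+\sqrt2\,\Delta<\nu.$$

A positive entry of $A_l$ is at least $\nu$, so the selected rows cannot all vanish in its column. ■

**Theorem 2** *If $\Delta<\nu/2$, a deterministic algorithm solves the constrained decoding problem exactly in time $\tilde O(r^4N^3+r^2mN^2)$.*

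**Proof:** We use the unfoldings with rows indexed by $b$, by $c$, and by $(b,c)$. In each of them, a row of $\hat T$ is a combination of $r$ fixed vectors. Its coefficients are $V_{\cdot,b}$, $W_{\cdot,c}$ and $V_{\cdot,b}\odot W_{\cdot,c}$, respectively. The Gram matrices of the fixed vectors are $UU^\top\odot WW^\top$, $UU^\top\odot VV^\top$ and $UU^\top$. After we form and factor them, in time $O(r^2m+r^3)$, each vector required by Lemma 4 costs $O(r^2)$.

For each completed span, sort the labels with finite $\gamma$ in decreasing order of $\gamma$. Apply Lemma 4 to the first two unfoldings to obtain a left beam and a right beam.

To process $(i,j)$, list the at most $N\kappa^2$ triples $(k,b,c)$ with $b$ in the left beam of $(i,k)$ and $c$ in the right beam of $(k,j)$. Sort them by decreasing $\gamma(b,i,k)+\gamma(c,k,j)$. Keep only the first occurrence of each pair $(b,c)$, and apply Lemma 4 to the third unfolding. For each $a$, use the first surviving triple with $\hat T_{a,b,c}>\nu/2$, if there is one. This inequality holds exactly when $a\to b\,c$ is a rule.

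To see that this evaluates Eq. 2, take an optimal triple for $a$. By Lemma 4 we may replace $b$ by a member of the left beam, then $c$ by a member of the right beam, and then the triple by a survivor. Each replacement leaves a rule for $a$ and does not lower the score.

A span costs $\tilde O(N\kappa^2r^2+mr^2+m\kappa r)$. Storing the chosen triples gives the tree. ■

## 5 The Need for Negative Weights

In this section we construct a grammar of very low rank on which neither nonnegative factors nor ordinary dynamic programming can achieve these speed-ups. Throughout, $m$ is sufficiently large and implied constants are absolute.

### 5.1 A Random Grammar of Small Rank

Let $L=\lceil14\ln m\rceil$ and $d=4000L^2$. Let $G$ be the group, under $\odot$, of vectors in $\{-1,1\}^d$ with an even number of negative coordinates. For $0\le\sigma\le\sqrt d$, define

$$Z_\sigma=\Big\{g\in G:\Big|\sum_lg_l\Big|\le\sigma\Big\},\qquad\rho_\sigma=\frac{|Z_\sigma|}{|G|},\qquad t_\sigma=\Big\lceil\frac{200\ln m}{\rho_\sigma}\Big\rceil.$$

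A sign vector lies in $G$ exactly when its sum is a multiple of 4. The usual estimate for central binomial coefficients therefore gives $\rho_\sigma=\Theta((1+\sigma)/\sqrt d)$.

The grammar has $M=m-1$ *core* labels and one *filler* label $f$. Draw $\xi^1_a,\xi^2_a,\xi^3_a$, for $a\in[M]$, independently and uniformly from $G$. For core labels set

$$\xi_{abc}=\xi^1_a\odot\xi^2_b\odot\xi^3_c,\qquad H_{a,b,c}=\Big(\sum_{l=1}^d[\xi_{abc}]_l\Big)^2.$$

Set $H_{a,b,c}=1$ whenever $f\in\{a,b,c\}$, and let $T=H/(2d^2m^2)$. The binary rules of each label have total probability at most $1/2$. The remainder goes to a rule $a\to x$ for a single word $x$, and $\pi_f=1$.

Expanding the square gives $d^2$ rank-one terms. The filler entries are the all-ones tensor minus the all-ones core tensor. Hence $T$ has rank at most $d^2+2=O(\log^4m)$.

Squared inner products are a familiar source of rank separations (de Wolf, 2003), and the search for small submatrices that stay hard is studied by Hrubeš (2024). We need a sample that retains almost all possible hardness. The first step is a discrete version of an argument of Klartag and Regev (2011).

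Call a distribution on $G$ **spread** if each point has probability at most $e^L2^{-d}$.

**Lemma 5** *If $g$ and $g'$ are independent and have spread distributions, then $\Pr[g\odot g'\in Z_\sigma]\ge\rho_\sigma/2$.*

**Proof:** For $S\subseteq[d]$ let $\chi_S(g)=\prod_{l\in S}g_l$. Put $\alpha_S=\mathbb E\chi_S(g)$ and $\beta_S=\mathbb E\chi_S(g')$. The average of $\chi_S$ over $Z_\sigma$ depends only on $k=|S|$, and we call it $\lambda_k$. It vanishes for odd $k$ because $Z_\sigma=-Z_\sigma$. Complementary sets give the same character on $G$, so Fourier expansion yields

$$\frac{\Pr[g\odot g'\in Z_\sigma]}{\rho_\sigma}\ge1-\sum_{1\le|S|\le d/2}|\lambda_{|S|}\alpha_S\beta_S|. \tag{4}$$

The hypercontractive inequality states that $\sum_S\theta^{|S|}\hat\varphi(S)^2\le\|\varphi\|_{1+\theta}^2$ for every real function $\varphi$ on the uniform cube and every $\theta\in[0,1]$ (O'Donnell, 2014, Chapter 9). The density of $g$ has mean 1 and is at most $e^L$, so

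$$\sum_S\theta^{|S|}\alpha_S^2\le e^{2L\theta/(1+\theta)}.$$

Taking $\theta=k/L$ and $\theta=1$ gives

$$\sum_{|S|=k}\alpha_S^2\le(e^2L/k)^k\quad(1\le k\le L),\qquad\sum_S\alpha_S^2\le e^L. \tag{5}$$

The same bounds hold for $\beta$.

If $z\in Z_\sigma$ has coordinate sum $\pm u$ with $u\ge0$, then

$$\sum_S\chi_S(z)X^{|S|}=(1-X^2)^{(d-u)/2}(1\pm X)^u.$$

On the circle $|X|=\sqrt{k/d}$ this has modulus at most $e^{k/2+\sqrt k}\le e^{3k/2}$. Cauchy's coefficient estimate and $\binom dk\ge(d/k)^k$ give $|\lambda_k|\le(e^3k/d)^{k/2}$. By Eq. 5 and Cauchy–Schwarz, the even levels $k\le L$ contribute at most

$$\sum_{j\ge1}\big(e^7L^2/(2d)\big)^j<1/5$$

to the sum in Eq. 4.

For $L<k\le d/2$, Parseval's identity gives $\binom dk\lambda_k^2\le2/\rho_\sigma=O(L)$, while $\binom dk\ge(d/L)^L$. These levels together contribute $O(\sqrt L)\,e^L(4000L)^{-L/2}=o(1)$. ■

We call the three index positions *modes*. A set of pairs of core labels from two modes is a **forest** if it is acyclic as a bipartite graph.

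**Lemma 6** *Fix $\sigma$, and write $\rho=\rho_\sigma$. With probability $1-o(1)$ the following holds. For every set $A$ of $n\ge t_\sigma$ core labels in one mode, and every forest $F$ on the other two modes with $|F|\ge100\rho^{-1}\ln(em/n)$, at least a fraction $\rho/8$ of the triples in $A\times F$ have $\xi_{abc}\in Z_\sigma$.*

**Proof:** By symmetry, let $A$ be in the first mode. Fix a forest $F$ with $q\le\lceil100\rho^{-1}\ln m\rceil$ edges. In this range $e^{-\rho q/8}\ge2e^{-L}$.

Order the edges so that each has an endpoint not seen before. The products $g_1,\dots,g_q$ of the vectors at their endpoints are then independent and uniform in $G$. Define

$$\varphi_l(y)=2^{-|\{l'\le l\,:\,g_{l'}\odot y\in Z_\sigma\}|},\qquad\Psi_l=\mathbb E_{y\in G}\,\varphi_l(y).$$

Call step $l$ *bad* if $\Psi_{l-1}\ge2e^{-L}$ and $\Psi_l>(1-\rho/4)\Psi_{l-1}$. The first condition makes the distribution proportional to $\varphi_{l-1}$ spread. The second says that $g_l\odot y\in Z_\sigma$ has probability below $\rho/2$ under that distribution. By Lemma 5, the uniform distribution on the set of such $g_l$ cannot be spread. So each step is bad with conditional probability at most $2e^{-L}$.

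If $\Psi_q>e^{-\rho q/8}$, more than half of the steps are bad. This has probability at most $2^q(2e^{-L})^{q/2}\le(3m^{-7})^q$. There are at most $m^{2q}$ forests with $q$ edges. With probability $1-o(1)$, therefore, every forest in the stated range satisfies $\Psi_q\le e^{-\rho q/8}$. Fix vectors in the last two modes for which this holds.

Now fix $n\ge t_\sigma$ and let $q=\lceil100\rho^{-1}\ln(em/n)\rceil$. For given $A$ and $F$ of these sizes, let $Y$ count the triples with $\xi_{abc}\in Z_\sigma$. Independence in the first mode gives $\mathbb E\,2^{-Y}=\Psi_q^n$, and so

$$\Pr[Y\le\rho qn/8]\le(2/e)^{\rho qn/8}\le e^{-\rho qn/30}.$$

The number of choices of $A$ and $F$ is at most $(em/n)^nm^{2q}\le e^{\rho qn/50}$. Their total failure probability is at most $e^{-\rho qn/75}\le e^{-n}$, which sums to $o(1)$ over $n\ge t_\sigma$. For a larger forest, average over its subsets of $q$ edges. ■

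### 5.2 Nonnegative Decompositions

We use a separating linear functional, as is common in lower bounds for nonnegative rank (see Rothvoss, 2017). Take $\sigma=\sqrt d/8$, so that $\rho=\rho_\sigma=\Theta(1)$ and $t_\sigma=O(\log m)$. On core triples define

$$\psi_{a,b,c}=1-\frac8\rho\,\mathbf 1[\xi_{abc}\in Z_\sigma],$$

and set $\psi=0$ elsewhere. A **box** is a product of three sets of core labels.

**Lemma 7** *If the conclusion of Lemma 6 holds for this $\sigma$, then every nonnegative rank-one tensor $R$ satisfies $\langle\psi,R\rangle\le O(\sqrt m)\,\|R\|_F$.*

**Proof:** Consider a box whose largest side has size $n$. Suppose $n\ge t_\sigma$ and another side has size at least $100\rho^{-1}\ln(em/n)$. Then the box splits into sets $A\times F$, with each $F$ a star, to which Lemma 6 applies. The sum of $\psi$ over the box is therefore at most zero.

In every other case the box has $O(n\ln^2(em/n))=O(m^{1/4}n^{3/4})$ entries. Since $\psi\le1$, all boxes satisfy

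$$\sum_{A_1\times A_2\times A_3}\psi\le O(m^{1/4})\big(|A_1|^{3/4}+|A_2|^{3/4}+|A_3|^{3/4}\big). \tag{6}$$

We may assume $R=u\otimes v\otimes w$, for nonnegative unit vectors on the core labels. Then $R$ is the integral, over $(\alpha,\beta,\theta)\in[0,1]^3$, of the indicator of the box $\{u>\alpha\}\times\{v>\beta\}\times\{w>\theta\}$. We have $|\{u>\alpha\}|\le\min(m,\alpha^{-2})$, and likewise for $v$ and $w$. Also,

$$\int_0^1\min(m,\alpha^{-2})^{3/4}\,d\alpha\le3m^{1/4}.$$

Integrating Eq. 6 proves the lemma. ■

We now fix the grammar. Any four coordinates of a uniform element of $G$ are independent. A core entry thus has $\mathbb EH_{a,b,c}=d$ and $\mathbb EH_{a,b,c}^2\le3d^2$, and

$$\mathbb E[\psi_{a,b,c}H_{a,b,c}]\ge d-8\sigma^2=7d/8.$$

The vectors $\xi_{abc}$ are pairwise independent, and $\psi$ is bounded. By Chebyshev's and Markov's inequalities, with probability at least $3/4-o(1)$,

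$$\langle\psi,H\rangle\ge dM^3/2,\qquad\|H\|_F\le4dm^{3/2}. \tag{7}$$

Since $\rho_0=o(1)$, at least half of the core entries are positive with probability $1-o(1)$. Let $\mathcal G_m$ be an outcome that has all these properties and satisfies Lemma 6 for both $\sigma=0$ and $\sigma=\sqrt d/8$.

**Theorem 3** *There is a constant $c_0>0$ such that, for all large $m$, the rule tensor of $\mathcal G_m$ has rank $O(\log^4m)$, while every nonnegative decomposition with $\Delta\le c_0\|T\|_F$ has $\Omega(m^2)$ terms.*

**Proof:** Rescale the decomposition to $\hat H=R_1+\dots+R_r$, with $\|\hat H-H\|_F\le c_0\|H\|_F$. We have $\|\psi\|_F=O(m^{3/2})$. For small enough $c_0$, Eq. 7 gives $\langle\psi,\hat H\rangle=\Omega(dm^3)$ and $\|\hat H\|_F=O(dm^{3/2})$.

Nonnegativity implies $\sum_l\|R_l\|_F^2\le\|\hat H\|_F^2$. By Lemma 7 and Cauchy–Schwarz,

$$\langle\psi,\hat H\rangle\le O(\sqrt m)\sum_l\|R_l\|_F\le O(\sqrt{mr})\,\|\hat H\|_F=O(dm^2\sqrt r).$$

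Hence $r=\Omega(m^2)$. ■

### 5.3 Max-Plus Dynamic Programs

A **max-plus circuit** has scores and real constants as inputs, and has binary $\max$ and $+$ gates. It *decodes* a sentence if it outputs $\mathrm{OPT}$ for all scores in $[0,1]$. This model includes Eq. 2 and every refactoring of it, with arbitrary auxiliary items. Our proof builds on the method of Jerrum and Snir (1982) and the thin-set argument of Gashkov and Sergeev (2012).

Let $t=t_0=O(\log^2m)$.

**Lemma 8** *In $\mathcal G_m$, the product of $t$ core labels in one mode with $t^2$ core pairs in the other two modes contains a triple that is not a rule. In particular, a box consisting of rules has at most $t^2m$ entries.*

**Proof:** A bipartite graph whose spanning forest has $q$ edges has at most $q$ non-isolated vertices on each side, and so at most $q^2$ edges. Thus $t^2$ pairs contain a forest of $t$ edges, and Lemma 6 with $\sigma=0$ gives a zero of $H$.

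In a box of rules, the two smaller sides must therefore have product below $t^2$. Otherwise the largest side would have size at least $t$, and the first claim would apply. ■

Next we isolate one rule application. For $N\ge5$, divide the positions $0,\dots,N$, in order, into

$$0,\ I,\ o_1,\ K,\ o_2,\ J.$$

Here $0,o_1,o_2$ are single positions, called *separators*, and the blocks $I,K,J$ have sizes as equal as possible. A *main* span joins two different blocks, and a main item is a main span with a core label. Let $\mathcal F$ consist of the sets

$$\{(a,i,j),(b,i,k),(c,k,j)\}$$

with $i\in I$, $k\in K$, $j\in J$ and $a\to b\,c$ a core rule. Then $|\mathcal F|=\Omega(m^3N^3)$.

**Lemma 9** *A circuit that decodes $x^N$ under $\mathcal G_m$ yields a circuit of no greater size, with no nonzero constants, that computes $\max_{\phi\in\mathcal F}\sum_{v\in\phi}w_v$ for all real weights $w$ on main items.*

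**Proof:** View trees as labelled triangulations of the polygon with vertices $0,\dots,N$. A *filler item* has label $f$, and its span is either a side of the polygon or a chord from a separator to a cyclically adjacent block. Let $s^0$ give score 1 to filler items, $3/4$ to main items and 0 to all others.

Every member of $\mathcal F$ extends to an admissible tree, by drawing a fan of filler items from each separator. This tree has score $2N-1-3/4$. It beats every tree that contains an item of score 0.

Consider a tree with only filler and main items. The neighbors of a separator lie in its two adjacent blocks, and both blocks occur. Some triangle at the separator therefore has a main span between those blocks. So the tree has at least three main spans. If it has exactly three, the region between them has no separator as a vertex, and hence no available diagonal. That region must be a triangle. Thus the sets of main items in optimal trees are exactly the members of $\mathcal F$.

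Now take the one-sided derivative of the circuit at $s^0$ in direction $w$. To do so, replace constants and non-main inputs by 0, and replace each $\max$ gate whose inputs differ at $s^0$ by its larger input. The resulting circuit computes the derivative of $\mathrm{OPT}$, which is the stated maximum. ■

**Theorem 4** *For all large $m$ and all $N\ge5$, every max-plus circuit that decodes $x^N$ under $\mathcal G_m$ has size*

$$\Omega\Big(\frac{m^2N^3}{\log^4m}+\frac{m^3N^2}{\log^{12}m}\Big).$$

**Proof:** Take the circuit of Lemma 9 and delete gates with no path to the output. Each gate $g$ computes the maximum of a set $P(g)$ of formal sums of items. A $\max$ gate takes the union of its input sets, and a $+$ gate takes all pairwise sums.

View these sums as integer vectors. The output set and $\mathcal F$ define the same maximum for every $w$, so they have the same convex hull. Since $\mathcal F$ consists of 0/1 vectors, its members are the vertices and the only integer points of this hull. The output set is therefore exactly $\mathcal F$.

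Let $E(g)$ be the set of sums $u'$ with $P(g)+u'\subseteq\mathcal F$. Following a path to the output shows that $E(g)$ is nonempty. All sums in $P(g)$ thus have the same number of items, which we call the *degree* of $g$. Gates of degree 0 compute zero and can be eliminated.

For each $\phi\in\mathcal F$ fix a derivation, which chooses one input at each $\max$ gate and both inputs at each $+$ gate. If the derivation produces $u$ at $g$, then $\phi-u\in E(g)$. We also use the fact that any two items of a member of $\mathcal F$ determine the span of the third.

*The first term.* Every derivation contains a gate $g=g_1+g_2$ whose inputs have degree 1. In $P(g_1)+P(g_2)+E(g)\subseteq\mathcal F$, all three spans are fixed, and the labels form a box of rules. By Lemma 8, $g$ serves at most $t^2m$ members of $\mathcal F$. There are therefore $\Omega(m^2N^3/t^2)$ gates.

*The second term.* Call a gate *wide* if it has degree 3, or if $P(g)$ contains at least $t^2$ distinct tuples of labels. The output is wide, and the circuit's inputs are not. So each derivation contains a wide gate $g$ none of whose chosen inputs is wide. Charge $\phi$ to this gate together with its chosen inputs. Each gate has at most two such accounts.

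The part of $\phi$ produced at $g$ has at most $t^4$ possible label tuples in one account. If $g$ has degree 1 or 2, Lemma 8 shows that $E(g)$ has fewer than $t^2$ label tuples. If $g$ has degree 3, nothing remains to be added. An account thus involves at most $t^6$ label triples.

The members of an account also lie in a subset of $\mathcal F$ formed by adding a set of single items to a set of pairs. For degree 1 or 2, these sets are $P(g)$ and $E(g)$. For degree 3, $g$ must be a $+$ gate, and they are its two input sets. All the single items have the same span. Two of $i,k,j$ are therefore fixed, and the third has at most $N$ values.

Each account receives at most $Nt^6$ charges, so there are $\Omega(m^3N^2/t^6)$ gates. ■

The classical bound is thus optimal for max-plus circuits on $\mathcal G_m$, up to logarithmic factors. Theorem 2, which subtracts and branches on the scores, takes time $\tilde O(N^3+mN^2)$ on the same inputs.

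## 6 Discussion

We close with a consequence for matrices and with the limits of the approach.

### 6.1 Matrices and Polytopes

**Corollary 1** *For all large $M$ there is a nonnegative $M\times M$ matrix of rank $O(\log^4M)$ and nonnegative rank $\Omega(M)$. The lower bound also holds for approximations within a sufficiently small constant relative Frobenius error.*

**Proof:** In the random construction, let $H'$ and $\psi'$ be the core slices with $c=1$. The argument for Eq. 7 gives $\langle\psi',H'\rangle\ge dM^2/2$ and $\|H'\|_F\le4dM$ with probability at least $3/4-o(1)$. Lemma 7 applies to tensors supported on this slice. The proof of Theorem 3 then gives $dM^2=O(\sqrt{Mr}\cdot dM)$, so $r=\Omega(M)$. ■

Lemma 2.4 of Kwan et al. (2022) equates two extremal quantities. One is the largest nonnegative rank of a matrix with at most $M$ columns and rank at most $r$. The other is the largest extension complexity of a polytope with at most $M$ facets and dimension at most $r-1$. Hence there are polytopes of dimension $O(\log^4M)$ with at most $M$ facets and extension complexity $\Omega(M)$.

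### 6.2 Viterbi Parsing

Our algorithms rely on scores being attached to items, with rules acting only as constraints. Low rank appears not to help when the rule probabilities themselves are maximized.

Given vectors $u_a,v_b,w_c\in\{0,1\}^D$ for $a,b,c\in[m]$, set

$$T_{a,b,c}=\frac{D+1-\sum_l[u_a\odot v_b\odot w_c]_l}{2(D+1)m^2}.$$

This tensor has an explicit decomposition with $D+1$ terms. Take $\pi$ uniform and $Q_{a,x}=1/2$, and give the remaining probability to a second word. The Viterbi parse of $xx$ then minimizes the three-way inner product.

A Viterbi algorithm with total time $m^{3-\Omega(1)}\mathrm{poly}(r)$ on two-word sentences would therefore solve 3-Orthogonal-Vectors in time $m^{3-\Omega(1)}\mathrm{poly}(D)$. By the reduction of Williams (2005), applied with three groups of variables, this would contradict the Strong Exponential Time Hypothesis.

### 6.3 Scope of the Guarantees

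The results are asymptotic, and we report no experiments. The constants in Section 5 are large, and the cached transforms in Figure 1 occupy $\tilde O(rN^3/\epsilon)$ space.

Our hypotheses on $\Delta$ are weaker than the one in the theorem of Cohen et al., but we do not claim that their treebank decompositions satisfy them. The decoding guarantees are relative to the scores supplied, so errors in approximate marginals must be bounded separately. Theorem 4 concerns decoders that accept arbitrary scores in $[0,1]$.

## 7 Conclusion

We showed that grammar-constrained decoding can be carried out on a signed tensor decomposition. Near-optimal decoding costs about as much as the decomposed inside-outside algorithm, and exact decoding has a cubic term that depends only logarithmically on the number of nonterminals. Negative weights can reduce the number of terms from $\Theta(m^2)$ to polylogarithmic, and max-plus dynamic programs cannot exploit this reduction.
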